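\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}[#1\,\|\,#2]}
\newcommand{\Istar}{I^{\star}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{The Information Certified by SIGReg:\\
A Sharp Free-Energy Bound for JEPA World Models\\
under Approximate Enforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

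\begin{document}
\maketitle

\begin{abstract}
A Joint-Embedding Predictive Architecture (JEPA) trained with the SIGReg
regulariser is known to minimise an Active Inference (AIF) free energy when its
embeddings are exactly Gaussian. We remove that hypothesis. For an arbitrary
encoder, with no moment, support or smoothness condition, we determine how much
information a SIGReg value $s$ guarantees, and so obtain a free energy that
bounds surprise at every value of the loss. In fixed dimension the worst-case
entropy deficit is $s^{\theta}$ up to powers of $\ln(1/s)$, with an explicit
\emph{optimal} exponent $\theta$. The exponent equals $1/2$ precisely when the
encoder noise reaches an explicit threshold, and it tends to zero with the
noise. For every dimension $d$, noise variance $v$ and $s\le1$, the guaranteed
information is $\frac d2\ln(1+\min\{\ln(1/s)/d,\,1/v\})+\mathcal O(d)$. For
wide embeddings it is $\ln(1/s)$ to first order, so a batch of size $N$ can
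certify about $\ln N$ nats, as with InfoNCE. Each of these bounds is matched by
a construction. Full proofs are in Appendix~\ref{app:proofs}.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Active Inference asks an agent to minimise a variational free energy, which
bounds its surprise from above \citep{friston}. A JEPA world model instead
minimises a latent prediction error together with a penalty against collapse
\citep{lecun}. \citet{arnez} connected the two. Once the encoder is given a
fixed Gaussian noise, the prediction error becomes the \emph{complexity} term of
a free energy, and the penalty stands in for the \emph{informativeness} term
$I(Z;X)$. Their main theorem concerns SIGReg \citep{lejepa}, which compares
random projections of the embeddings with a Gaussian. If the embeddings are
exactly isotropic Gaussian, then $I(Z;X)$ equals a known constant $\Istar$, and
the JEPA objective coincides with the free energy.

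\paragraph{The problem: enforcement is only approximate.}
That theorem applies when the population SIGReg loss is zero. Training returns a
small positive loss. To keep the surprise bound one needs a lower bound on
$I(Z;X)$ in terms of this loss, valid for whichever encoder training produces.
\citet{arnez} propose a finite-sample rate, but record that its quantitative
Cram\'er--Wold step is unproved. There are two obstacles. SIGReg gives
exponentially little weight to high frequencies, which the entropy can still
see. It also gives little weight to mass in the tails, where a small
displacement changes the density by a large factor.

\paragraph{Contributions.}
Let $\Psi(s)$ be the least informativeness of any encoder with SIGReg loss at
most $s$. The earlier correspondence rests on the identity $\Psi(0)=\Istar$.
Theorem~\ref{thm:main} gives matching upper and lower bounds for $s>0$.
\emph{(1) The optimal stability exponent.} We prove that $\Istar-\Psi(s)$ equals
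$s^\theta$ up to logarithmic factors, and compute $\theta$ for every noise
level and every width of the Gaussian frequency window. Three different
families of encoders are extremal, depending on the noise.
\emph{(2) The dependence on dimension.} With constants that depend only on the
window, we find $\Psi$ to within $\mathcal O(1)$ nats per coordinate for all
parameters, and to first order when $1\ll\ln(1/s)\ll d$ and the noise is bounded.

\paragraph{What the bound provides.}
The result is a free energy that is valid along the whole training path and
exact at zero loss (Proposition~\ref{prop:valid}). Its informativeness term can
be bounded from a finite batch and finitely many projections
(Corollary~\ref{cor:finite}). It also shows that no fixed multiple of the
SIGReg loss is a safe penalty, and gives the order of the offset that makes one
safe (Corollary~\ref{cor:linear}).

\paragraph{Organisation.}
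Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background}
sets up the model. Section~\ref{sec:method} states the theorem and its
consequences, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}

\paragraph{SIGReg and variational readings of JEPAs.}
The closest result is Theorem~1 of \citet{arnez}, whose model and whose notion
of a safe entropy proxy we adopt. \citet{domb} relates SIGReg to the
information bottleneck, and \citet{gogl} relate it to an evidence lower bound.
Our question is the quantitative one of what a nonzero loss implies. It is
known that the population loss is a squared maximum mean discrepancy
\citep{lejepa,kerjepa,nicollier}, and a closely related sliced distance appears
in \citet{knop}. We use this representation.

\paragraph{Comparison inequalities.}
\citet{bobkov} prove a quantitative Cram\'er--Wold theorem for the Kantorovich
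distance under moment conditions. \citet{jia}, \citet{jung} and \citet{lee}
compare divergences between Gaussian mixtures at a common noise level, for
compactly supported or sub-Gaussian mixing laws. Our problem involves two
different smoothing scales, the window and the encoder noise, and an
unrestricted mixing law. Hermite expansions and moment matching are standard
tools for Gaussian mixtures \citep{wu,ma,jung}. We combine the Mehler
diagonalisation of the Gaussian kernel \citep[\S4.3]{rasmussen} with the
classical idea of bounding the local mass of a positive measure by a
Christoffel function \citep{nevai}.

\paragraph{Mutual-information estimation.}
The InfoNCE bound cannot exceed the logarithm of the batch size
\citep{oord,poole}, and \citet{mcallester} show that a logarithmic ceiling
applies to every distribution-free lower confidence bound. We show that SIGReg
attains the InfoNCE ceiling for wide embeddings. Our dimension-explicit lower
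bounds start from the pairwise inequality of \citet{haussler} and
\citet{kolchinsky}. One of the matching examples is a discrete Gaussian,
analysed by Poisson summation in the manner of \citet{banaszczyk}.

\section{Background}
\label{sec:background}

\paragraph{Notation.}
Information is measured in nats. We write $\gamma_t$ for both the law and the
density of $\mathcal N(0,tI_d)$, and $\gamma=\gamma_1$. The Fourier transform
of a finite measure is $\hat\mu(\xi)=\int e^{i\langle\xi,x\rangle}\mu(dx)$. An
encoder maps an observation $X$ to $Y=f(X)\in\R^d$. The law of $Y$ is $\mu$,
and it may be any probability measure. A predictor forms $\hat Y$ from a
context $U$ of past observations and actions. We assume
$\E|\hat Y-Y|^2<\infty$.

\paragraph{Fact 1 (constant-noise model).}
Let $Z=Y+\epsilon$ with independent $\epsilon\sim\gamma_v$, where $v>0$. The
posterior is $q(z\mid x)=\gamma_v(z-f(x))$, and $Z$ has density
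$p_Z=\mu*\gamma_v$. The informativeness and its Gaussian value are
\[
I(\mu):=I(Z;X)=h(Z)-h(\gamma_v)\in[0,\infty],\qquad
\Istar:=I(\gamma)=\tfrac d2\ln(1+1/v).
\]
Thus the \emph{deficit} $\Istar-I(\mu)=h(\gamma_{1+v})-h(Z)$ is the negative of
the gap $\Delta_{\mathrm{SIG}}$ of \citet{arnez}.

\paragraph{Fact 2 (free energy and surprise).}
With transition prior $p(z\mid U)=\gamma_{\sigma^2}(z-\hat Y)$, the mean
complexity is
\[
\K:=\E\,\KL{q(\cdot\mid X)}{p(\cdot\mid U)}
=\frac{\E|\hat Y-Y|^2}{2\sigma^2}
+\frac d2\Big(\frac v{\sigma^2}-1-\ln\frac v{\sigma^2}\Big).
\]
The free energy in mutual-information form is $F^+=\K-I(\mu)$. It bounds
surprise measured relative to the data marginal. To see this, take the decoder
$p(x\mid z)=p_{\rm data}(x)q(z\mid x)/p_Z(z)$ and the evidence
$p(x\mid U)=\int p(x\mid z)p(z\mid U)\,dz$. Jensen's inequality gives
\begin{equation}
\mathcal E:=\E\Big[-\ln\frac{p(X\mid U)}{p_{\rm data}(X)}\Big]
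\le\E\int q(z\mid X)\ln\frac{p_Z(z)}{p(z\mid U)}\,dz=F^+ .
\label{eq:surprise}
\end{equation}

\paragraph{Fact 3 (the SIGReg loss).}
Fix $\beta>0$ and the window $w(t)=\sqrt{\beta/\pi}\,e^{-\beta t^2}$. For $u$
uniform on $\Sph$, the population Epps--Pulley SIGReg loss is
\[
S(\mu):=\E_u\int_\R|\hat\mu(tu)-e^{-t^2/2}|^2w(t)\,dt .
\]
Put $\nu=\mu-\gamma$. Polar coordinates, and the identity
$\int e^{itx}w(t)\,dt=e^{-x^2/(4\beta)}$ with rotation invariance, give
\begin{equation}
S(\mu)=\frac2{|\Sph|}\int_{\R^d}|\hat\nu(\xi)|^2\frac{w(|\xi|)}{|\xi|^{d-1}}\,d\xi
=\iint\E_u\,e^{-u_1^2|x-x'|^2/(4\beta)}\,\nu(dx)\nu(dx').
\label{eq:S}
\end{equation}
We apply SIGReg to $Y$. Applying it to $Z$ with target $\gamma_{1+v}$ only
replaces $\beta$ by $\beta+v$ and multiplies the loss by a constant. Other
target variances follow by rescaling.

\section{Method: The SIGReg--AIF Correspondence at Nonzero Loss}
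\label{sec:method}

We define the certified free energy in \S\ref{sec:cert}, evaluate it in
\S\ref{sec:thm}, and turn to finite samples and linear penalties in
\S\ref{sec:cons}.

\subsection{The certified free energy}
\label{sec:cert}

\begin{definition}[Certified informativeness]
For $s\ge0$ let $\Psi(s):=\inf\{I(\mu):S(\mu)\le s\}$, the infimum being over
all probability measures on $\R^d$. The certified free energy is
$F_\Psi:=\K-\Psi(S(\mu))$.
\end{definition}

\begin{proposition}[Validity and maximality]
\label{prop:valid}
Every encoder and predictor satisfy $F_\Psi\ge F^+\ge\mathcal E$. If
$S(\mu)=0$, then $F_\Psi=F^+=\K-\Istar$. If $J$ is non-increasing and
$\K-J(S(\mu))\ge F^+$ for all $\mu$, then $J\le\Psi$.
\end{proposition}

\begin{proof}
The first claim follows from the definition and \eqref{eq:surprise}. By
\eqref{eq:S}, $S(\mu)=0$ forces $\mu=\gamma$. Finally, $S(\mu)\le s$ implies
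$J(s)\le J(S(\mu))\le I(\mu)$.
\end{proof}

So $\Psi$ is the best safe proxy that the loss can supply, and the task is to
compute it.

\subsection{The sharp correspondence theorem}
\label{sec:thm}

\begin{definition}[Stability exponent]
\label{def:theta}
Put
\[
a=\arsinh\sqrt\beta,\qquad \omega=\coth a=\sqrt{1+1/\beta},\qquad
\kappa=\frac{\omega v}{1+v},\qquad \alpha=\artanh\min\{\kappa,\tanh a\}.
\]
Let $g(r)=r(\coth r-\kappa)$ and $g_*=\min_{0<r\le a}g(r)$. The stability
exponent is
\begin{equation}
\theta=\min\Big\{\frac\alpha a,\ \frac{g_*}{2g(a)}\Big\}.
\label{eq:theta}
\end{equation}
\end{definition}

The function $g$ is positive and strictly convex on $(0,a]$, and
$g'(0+)=-\kappa<0$. It therefore has a unique minimiser, and $0<\theta\le1/2$.

\begin{theorem}[Sharp SIGReg--AIF correspondence]
\label{thm:main}
Let $d\ge1$, $v>0$, $\beta>0$ and $0<s\le1$, and write $L=\ln(1/s)$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
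\item \textbf{Optimal stability.} There are $C,s_0>0$, depending only on
$(d,v,\beta)$, such that for $s\le s_0$,
\[
L^{-C}s^{\theta}\le\Istar-\Psi(s)\le L^{C}s^{\theta}.
\]
Moreover, $\theta=1/2$ if and only if
$v\ge v_c:=\sqrt{\beta(1+\beta)}\big/\arsinh\sqrt\beta-1$.
\item \textbf{All dimensions and noise levels.}
\[
\Big|\Psi(s)-\frac d2\ln\Big(1+\min\Big\{\frac Ld,\frac1v\Big\}\Big)\Big|
\le C_\beta\,d .
\]
\item \textbf{Contrastive regime.} If $1\le L\le c_\beta\,d/(1+v)$, then
\[
L-C_\beta\Big(1+\frac L{\ln(d/L)}\Big)\le\Psi(s)\le L+\ln2 .
\]
\end{enumerate}
The positive constants $c_\beta$ and $C_\beta$ depend only on $\beta$.
\end{theorem}

\begin{proof}[Proof sketch]
For (i), a suitably scaled Hermite basis diagonalises the Gaussian kernel
behind SIGReg. The loss controls the coefficients of $\mu-\gamma$ up to degree
$n\approx L/(2a)$. The higher degrees are controlled through positivity:
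testing $\mu$ against a sum of squares limits how much mass it can place at
each radius. Together these give a pointwise bound on the density of $Z$, which
integrates to the upper bound. The three families of Table~\ref{tab:regimes}
attain it. For (ii) and (iii), we bound the probability that two independent
embeddings are close, using a band-limited majorant in (ii) and a single Taylor
term of the kernel in (iii). A lattice and a random codebook give the matching
examples. Appendix~\ref{app:proofs} contains the complete argument.
\end{proof}

\begin{table}[t]
\centering\small
\caption{The three extremal families in Theorem~\ref{thm:main}(i).}
\label{tab:regimes}
\begin{tabular}{@{}lll@{}}
\toprule
Departure from Gaussianity & Exponent & Extremal when\\
\midrule
A fast Hermite oscillation & $\alpha/a$ & $v$ is small\\
An atom in the tail, hidden by a correction & $g_*/(2g(a))<1/2$ & $v$ is just below $v_c$\\
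A slightly reduced variance & $1/2$ & $v\ge v_c$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Reading the theorem]
Part (i) says that $\K-\Istar+L^Cs^\theta$ bounds the surprise for every
encoder with loss at most $s\le s_0$, and that no larger exponent gives an
upper bound on $F^+$. If also $\E|Y|^2\le d$, the maximum-entropy theorem gives
$I(\mu)\le\Istar$, and hence $|\Delta_{\mathrm{SIG}}|\le L^Cs^\theta$. For the
common window $\beta=1/2$ we have $v_c\approx0.315$, and $\theta\approx2.63\,v$
for small $v$. Part (ii) says that $L/d$ acts as a certified signal-to-noise
ratio. For small $v$, coming within $\mathcal O(1)$ nats per coordinate of
$\Istar$ requires $L$ of order $d/v$, and this order suffices.
\end{remark}

\begin{remark}[The uncorrected objective can fall below the surprise]
\label{rem:violation}
At unit weight, the free energy of \citet{arnez} is $\K-\Istar(1-S)$. Consider
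a static world with $N$ equally likely observations, encoded by the codebook of
\S\ref{app:wide}, for which $S\le1/N$. With the identity predictor and
$\sigma^2=v$ we have $\K=0$. Since $p(X\mid U)\le1$, we also have
$\mathcal E\ge-\ln N$. For $d=192$, $v=0.01$ and $N=10^6$, this gives
$\mathcal E\ge-13.9$, whereas $\K-\Istar(1-S)\approx-443$. Their theorem assumes
$S=0$ and is not contradicted, but it cannot be extrapolated to $S=10^{-6}$.
\end{remark}

\subsection{Finite samples and linear penalties}
\label{sec:cons}

Fix an encoder. Draw $N$ independent embeddings, with empirical law $\mu_N$,
and, independently, $M$ uniform directions $u_m$. The empirical loss is
$\hat S=M^{-1}\sum_m\int|\hat\mu_N(tu_m)-e^{-t^2/2}|^2w(t)\,dt$.

\begin{corollary}[Finite-sample certificate]
\label{cor:finite}
With probability at least $1-\delta$,
\[
\K-\Psi(\bar s)\ge F^+\ge\mathcal E,\qquad
\bar s:=4\hat S+16\Big(1+\ln\frac2\delta\Big)\Big(\frac1M+\frac1N\Big).
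\]
Conversely, for every $M$ there is a law with $\E\hat S\le2/N$ and
$I(\mu)\le\ln N$. For fixed $(d,v,\beta)$ there are also laws with
$\E\hat S\le2/N$ and deficit at least $N^{-\theta-o(1)}$.
\end{corollary}

Even exactly Gaussian embeddings have $\E\hat S$ of order $1/N$. Suppose that
$\hat S$ is at this level, $M\ge N$, and $\delta$ is fixed. In fixed dimension
the certified deficit is then $N^{-\theta+o(1)}$, which is optimal. In
particular, when $v<v_c$, the $N^{-1/2}$ rate proposed by \citet{arnez} cannot
hold uniformly over encoders at this loss level. If instead $d\to\infty$ with
$v$ bounded and $N$ at most polynomial in $d$, part (iii) certifies
$\ln N-\mathcal O(1)$ nats. This is the InfoNCE ceiling, reached without a
critic.

\begin{corollary}[The price of a linear penalty]
\label{cor:linear}
Let $B(\lambda)$ be the least constant for which
$\K-\Istar+\lambda S(\mu)+B(\lambda)\ge F^+$ holds for all $\mu$. Then
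$B(\lambda)>0$ for every $\lambda\ge0$, and
$B(\lambda)=\lambda^{-\theta/(1-\theta)+o(1)}$ as $\lambda\to\infty$.
\end{corollary}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The SIGReg loss yields a valid free energy for every encoder, provided that the
constant $\Istar$ is replaced by $\Psi(S)$ or by one of the lower bounds in
Theorem~\ref{thm:main}. The exact correspondence is recovered at the optimal
rate $S^{\theta+o(1)}$. For wide embeddings and moderate losses, the guarantee
is instead logarithmic in $1/S$.

\subsection{Limitations and open problems}

\paragraph{Status of the main results.}
The exponent in part (i) is exact. We do not determine the power of the
logarithm, nor how $C$ and $s_0$ depend on $d$. Part (ii) is sharp only up to
$\mathcal O(d)$, so the limit of $\Psi/d$ at a fixed ratio $L/d$ remains open.
We do not claim that the dependence on $M$ in Corollary~\ref{cor:finite} is
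optimal.

\paragraph{Scope.}
The results are worst-case, and a particular trained encoder may carry much
more information than its loss certifies. The finite-sample statement needs
samples and directions that are independent of the encoder. We integrate over
$t$ exactly, so the error of a fixed quadrature rule must be accounted for
separately.

\appendix
\section{Full Proof Development}
\label{app:proofs}

Part (i) of Theorem~\ref{thm:main} is proved in three stages: Hermite estimates
(\S\ref{app:hermite}), the upper bound on the deficit (\S\ref{app:upper}), and
the extremal encoders (\S\ref{app:lower}). Parts (ii) and (iii) are proved in
\S\ref{app:all} and \S\ref{app:wide}, and the corollaries in \S\ref{app:cor}.

In the three stages, $c$ and $C$ denote positive constants that depend only on
$(d,v,\beta)$, and $n$ is a large integer. We write $F\preceq G$, or
$G\succeq F$, for $F\le Cn^CG$.

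\subsection{Stage 1: Hermite estimates}
\label{app:hermite}

Let $\psi_j$, $j\in\mathbb N_0^d$, be the orthonormal Hermite functions in
$L^2(\R^d)$. Let $\Pi_k(y,y')=\sum_{|j|=k}\psi_j(y)\psi_j(y')$, and write
$\Pi_k$ also for the projection with this kernel. The span $V_k$ of
$\{\psi_j:|j|\le k\}$ consists of the polynomials of degree at most $k$
multiplied by $e^{-|y|^2/2}$. The classical Hermite identities we use can be
found in \citet{szego}. The main one is Mehler's formula: for $r>0$,
\begin{equation}
\sum_{k\ge0}e^{-2rk}\Pi_k(y,y')=\big(\pi(1-e^{-4r})\big)^{-d/2}
\exp\Big(-\frac{\tanh r}4|y+y'|^2-\frac{\coth r}4|y-y'|^2\Big).
\label{eq:mehler}
\end{equation}

The variables $x$ and $y$ are always related by $y=\sqrt\omega\,x$. For a finite
signed measure $\nu$ define
\[
\nu[\varphi]=\int\varphi(\sqrt\omega\,x)\,e^{|x|^2/2}\,\nu(dx),\qquad
D(\nu)^2=\iint e^{-|x-x'|^2/(4\beta)}\nu(dx)\nu(dx').
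\]
Then $\gamma[\varphi]=(2\pi\omega)^{-d/2}\int\varphi$. The norm $D$ satisfies
$D(\nu)\le|\nu|(\R^d)$ and
\begin{equation}
D(\nu)^2=(4\pi\beta)^{d/2}\|\nu*\gamma_\beta\|_2^2
=(\beta/\pi)^{d/2}\int|\hat\nu(\xi)|^2e^{-\beta|\xi|^2}d\xi .
\label{eq:D}
\end{equation}

For $b\in\R^d$ and $0\le r\le a$ put
\[
G_b(y)=e^{-|y-b|^2/(2\kappa)},\qquad
A(r)=\frac{\tanh r}{1-\kappa\tanh r},\qquad
E_r(b)=e^{-nr+A(r)|b|^2/2}.
\]
Since $\kappa<\coth a$, the function $A$ is finite and increasing. It satisfies
$A(r)g(r)=r$ for $r>0$. Write $p_0=\gamma_{1+v}$, and relate $z$ and $b$ by
$b=\sqrt\omega\,z/(1+v)$. Completing the square gives
\begin{equation}
\frac{(\nu*\gamma_v)(z)}{p_0(z)}=(1+1/v)^{d/2}\,\nu[G_b],\qquad
p_0(z)=c\,e^{-A(a)|b|^2/2}.
\label{eq:ratio}
\end{equation}
For $0<r\le a$ we have $\kappa+1/A(r)=\coth r$, so Cauchy--Schwarz gives
\begin{equation}
|y|^2\tanh r\le\frac{|y-b|^2}\kappa+A(r)|b|^2,
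\quad\text{with equality if }b=(1-\kappa\tanh r)\,y.
\label{eq:cs}
\end{equation}
Finally, suppose that $\mu$ has a finite second moment, and put
$p=\mu*\gamma_v$. Expanding $\ln p_0$ gives
\begin{equation}
\Istar-I(\mu)=\KL{p}{p_0}-\frac1{2(1+v)}\int|x|^2\,d(\mu-\gamma).
\label{eq:deficit}
\end{equation}

\begin{lemma}[Consequences of Mehler's formula]
\label{lem:mehler}
For all $k\ge0$, $r\ge0$ and $y,b\in\R^d$:
\begin{enumerate}[label=(\alph*)]
\item $\Pi_k(y,y)^{1/2}\le C(1+k)^{d/2}\exp(rk-\frac12|y|^2\tanh r)$.
\item $D(\nu)^2=c\sum_je^{-2a|j|}\nu[\psi_j]^2$. Hence
$|\nu[\varphi]|\le Ce^{ak}D(\nu)\|\varphi\|_2$ for $\varphi\in V_k$.
\item $\|\Pi_kG_b\|_2\le C(1+k)^{d/2}\exp(-\alpha k+\frac12A(\alpha)|b|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply \eqref{eq:mehler} with $y'=y$ and with $r+1/(k+1)$ in place of $r$,
and keep one term of the sum.

(b) Take $r=a$ in \eqref{eq:mehler} and multiply by $e^{(|x|^2+|x'|^2)/2}$.
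Since $\omega^2-1=1/\beta$, the right side becomes a constant multiple of
$e^{-|x-x'|^2/(4\beta)}$. By Cauchy--Schwarz, the series of absolute values is
bounded uniformly in $x,x'$. We may therefore integrate term by term.

(c) Put $\ell_\pm=1+\kappa\pm\rho(1-\kappa)$. For $\rho=e^{-2r}\in(0,1)$,
integrating \eqref{eq:mehler} against $G_b(y)G_b(y')$ in the variables
$y\pm y'$ gives
\[
\sum_k\rho^k\|\Pi_kG_b\|_2^2
=\Big(\frac{4\pi\kappa^2}{\ell_+\ell_-}\Big)^{d/2}
\exp\Big(\frac{(\rho-1)|b|^2}{\ell_+}\Big).
\]
We have $\tanh\alpha\le\min\{\kappa,1/\kappa\}$, which means that
$|1-\kappa|\le(1+\kappa)e^{-2\alpha}$. The right side is thus analytic in the
disc $|\rho|<e^{2\alpha}$, and the identity extends to that disc. Take
$\rho=e^{2r'}$ with $r'=\alpha k/(k+1)$. Then $\ell_\pm\ge c/(k+1)$,
$\rho^k\ge ce^{2\alpha k}$, and $(\rho-1)/\ell_+=A(r')\le A(\alpha)$. Keeping the
$k$th term proves the claim.
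\end{proof}

The next lemma is where positivity of $\mu$ enters. For real $k>0$ and $t\ge0$
let
\[
\Phi_k(t)=\max_{r\ge0}\big(\tfrac12t^2\tanh r-kr\big).
\]
The maximiser is $r_k=\arcosh\max\{1,t/\sqrt{2k}\}$. Hence
$\partial_k\Phi_k=-r_k$, and $\Phi_k(t)=0$ when $2k\ge t^2$.

\begin{lemma}[Mass envelope]
\label{lem:envelope}
For every probability measure $\mu$ and every even $k\ge2$,
\[
\mu\big[(1+|y|)^{-2}e^{-\Phi_k(|y|)}\big]\le Ck^C\big(1+e^{ak}D(\mu-\gamma)\big).
\]
\end{lemma}

\begin{proof}
We start in one dimension, with $t\ge0$. For $1\le j\le t^2/2$, the three-term
recurrence reads
\[
\psi_j(t)=2\cosh(r_j)\,\psi_{j-1}(t)-\sqrt{1-1/j}\,\psi_{j-2}(t).
\]
Since $r_j$ decreases in $j$, induction gives
$\psi_j(t)\ge e^{r_j}\psi_{j-1}(t)>0$. Also
$\sum_{j=1}^lr_j\ge\Phi_1(t)-\Phi_{l+1}(t)$, and the choice $r=\ln(1+t)$ shows
that $\Phi_1(t)\ge t^2/2-1-\ln(1+t)$. As $\psi_0(t)=\pi^{-1/4}e^{-t^2/2}$, we
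obtain
\[
\psi_l(t)\ge c(1+t)^{-1}e^{-\Phi_{l+1}(t)}\qquad(0\le l\le t^2/2).
\]
For $l=\min\{k/2,\lfloor t^2/2\rfloor\}$ we have
$\Phi_{l+1}(t)\le\Phi_{k/2}(t)$.

In dimension $d$ let $W(y)=\sum_{l\le k/2}\Pi_l(y/\sqrt2,y/\sqrt2)$. This sum
of squares belongs to $V_k$, and it is radial by \eqref{eq:mehler}. Evaluate it
on the first axis, keep the term with multi-index $(l,0,\dots,0)$, and use
$2\Phi_{k/2}(t/\sqrt2)=\Phi_k(t)$. This gives
\[
W(y)\ge c(1+|y|)^{-2}e^{-\Phi_k(|y|)}.
\]
Orthonormality gives $\|W\|_1\le Ck^C$, and Lemma~\ref{lem:mehler}(a) with $r=0$
gives $\|W\|_\infty\le Ck^C$. Hence $\|W\|_2\le Ck^C$. Now write
$\mu[W]=\gamma[W]+(\mu-\gamma)[W]$ and apply Lemma~\ref{lem:mehler}(b).
\end{proof}

\begin{lemma}[Low moments]
\label{lem:moments}
Suppose that $|\nu|(\R^d)\le C$, that $|\nu|\le C\gamma$ on
$\{|x|>C\sqrt n\}$, and that $D(\nu)\preceq e^{-an}$. Then
$|\nu(\R^d)|+\big|\int|x|^2d\nu\big|\preceq e^{-an}$.
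\end{lemma}

\begin{proof}
Consider $\int(1+|x|^2)\,|\nu*\gamma_\beta|\,dx$. For a large constant $C'$,
Gaussian tail bounds show that the region $|x|>C'\sqrt n$ contributes at most
$Ce^{-an}$. The remaining region contributes $\preceq D(\nu)$, by
Cauchy--Schwarz and \eqref{eq:D}. To finish, note that $\nu*\gamma_\beta$ has
total mass $\nu(\R^d)$ and second moment $\int|x|^2d\nu+\beta d\,\nu(\R^d)$.
\end{proof}

\subsection{Stage 2: The upper bound on the deficit}
\label{app:upper}

Let $S(\mu)\le s$, and let $n$ be the least even integer with $2an\ge L$. We
show that $\Istar-I(\mu)\preceq e^{-2a\theta n}$, which is the upper bound in
part (i).

Put $\nu=\mu-\gamma$. Split the last integral in \eqref{eq:D} at
$|\xi|^2=2L/\beta$, using \eqref{eq:S} inside and $|\hat\nu|\le2$ outside. This
gives $D(\nu)^2\le CL^{(d-1)/2}s$, so
\begin{equation}
D(\nu)\preceq e^{-an}.
\label{eq:Dsmall}
\end{equation}

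\paragraph{Step 1: truncation.}
We claim that $\delta:=\mu(|y|>\sqrt{2n}\cosh a)\preceq e^{-an}$. Choose
$R=C\sqrt n$ with $\gamma_{1+\beta}(|x|>R)\le e^{-an}$. Adding symmetric noise
to a point does not decrease its norm with probability at least $1/2$. Since
$\nu$ has total mass zero, \eqref{eq:D} and Cauchy--Schwarz give
\[
\mu(|x|>R)\le2(\mu*\gamma_\beta)(|x|>R)
\le2e^{-an}+2\int_{|x|\le R}|\nu*\gamma_\beta|\preceq e^{-an}.
\]
The rest of the region is covered by $\mathcal O(n)$ shells on which
$k':=|y|^2/(2\cosh^2a)$ lies in $[k-2,k]$, with $k$ even and $n<k\le Cn$. On
such a shell,
\[
\Phi_k(|y|)\le\Phi_{k'}(|y|)=|x|^2/2-ak'.
\]
Lemma~\ref{lem:envelope} therefore shows that the shell has mass
$\preceq e^{-ak}(1+e^{a(k-n)})\preceq e^{-an}$. This proves the claim.

Let $\mu'$ be $\mu$ conditioned on $|y|\le\sqrt{2n}\cosh a$. Then
$D(\mu'-\mu)\le2\delta$. Mutual information is nonnegative and concave in the
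input law, so $I(\mu)\ge(1-\delta)I(\mu')$. Since $\theta\le1/2$, it suffices to
treat $\mu'$. From now on $\mu$ is supported on $|y|\le\sqrt{2n}\cosh a$ and
satisfies \eqref{eq:Dsmall}.

\paragraph{Step 2: a pointwise bound on the density.}
Let $\Phi(y)=\max_{0\le r\le a}(\frac12|y|^2\tanh r-nr)$, with maximiser $r(y)$.
On the support of $\mu$ we have $\Phi(y)=\Phi_n(|y|)$, so
Lemma~\ref{lem:envelope} gives $\mu[e^{-\Phi}]\preceq1$. The choice $r=1/n$ shows
that $\gamma[e^{-\Phi}]\preceq1$. Therefore
\begin{equation}
|\nu|[e^{-\Phi}]\preceq1 .
\label{eq:mass}
\end{equation}
Let $Q_b=\sum_{k\le n}\Pi_kG_b$ and $\bar E(b)=\max_{\alpha\le r\le a}E_r(b)$.
By Lemma~\ref{lem:mehler}(a) and (c), for every $r\ge0$,
\begin{equation}
|\Pi_kG_b(y)|\le C(1+k)^d\,e^{(r-\alpha)(k-n)}\,E_\alpha(b)\,
e^{nr-\frac12|y|^2\tanh r}.
\label{eq:term}
\end{equation}
Taking $r=0$ shows that the Hermite series of $G_b$ converges uniformly. We
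claim that, for all $y$ and $b$,
\begin{equation}
|G_b(y)-Q_b(y)|\preceq\bar E(b)\,e^{-\Phi(y)}.
\label{eq:remainder}
\end{equation}

Suppose first that $r(y)\ge\alpha$. Summing \eqref{eq:term} over $k\le n$ with
$r=r(y)$ gives
\begin{equation}
|Q_b(y)|\preceq E_\alpha(b)\,e^{-\Phi(y)},
\label{eq:Q}
\end{equation}
while \eqref{eq:cs} gives $G_b(y)\le E_{r(y)}(b)e^{-\Phi(y)}$. These two bounds
imply \eqref{eq:remainder}.

Suppose next that $r(y)<\alpha$, so that $|y|^2\le Cn$. Sum \eqref{eq:term} over
$k>n$ with $r=(1-1/n)r(y)$. The last factor in \eqref{eq:term} is at most
$Ce^{-\Phi(y)}$. Moreover $\alpha-r\ge\alpha/n$, and
$\sum_{k>n}(1+k)^de^{-\alpha(k-n)/n}\preceq1$. This proves \eqref{eq:remainder}
in the second case.

By Lemma~\ref{lem:mehler}(b) and (c), \eqref{eq:Dsmall}, and $\alpha\le a$,
\[
|\nu[Q_b]|\preceq\sum_{k\le n}e^{(a-\alpha)(k-n)}E_\alpha(b)\preceq E_\alpha(b).
\]
Combine this with \eqref{eq:ratio}, \eqref{eq:mass} and \eqref{eq:remainder}.
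For $p=\mu*\gamma_v$ we get
\begin{equation}
|p(z)/p_0(z)-1|\preceq\bar E(b)\qquad\text{for all }z.
\label{eq:pointwise}
\end{equation}

\paragraph{Step 3: integration.}
Fix $r\in[\alpha,a]$ and put $\tau=|b|^2/2$. Then $E_r\le1$ exactly when
$\tau\le ng(r)$. On that interval $\ln(p_0E_r^2)$ is affine in $\tau$, so it is
largest at an endpoint. Beyond it, $p_0E_r$ is non-increasing in $\tau$,
because $A(r)\le A(a)$. Since $A(a)=a/g(a)$, the definition \eqref{eq:theta}
gives
\begin{equation}
p_0\min\{E_r,E_r^2\}\le C\max\{e^{-2nr},\,e^{-nA(a)g(r)}\}\le Ce^{-2a\theta n}.
\label{eq:exponent}
\end{equation}
The final bound is uniform in $r$, so it also holds with $\bar E$ in place of
$E_r$.

Write $\KL p{p_0}=\int p_0\,\ell(p/p_0)$, where
\[
0\le\ell(t):=t\ln t-t+1\le\min\{(t-1)^2,\ |t-1|(1+\ln_+t)\}.
\]
Since $p\le(2\pi v)^{-d/2}$, we have $\ln_+(p/p_0)\le C(1+|z|^2)$. By
\eqref{eq:pointwise} and \eqref{eq:exponent}, a ball $|z|\le C'\sqrt n$
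contributes $\preceq e^{-2a\theta n}$. Outside it the integrand is at most
$C(1+|z|^2)(p+p_0)$. As $\mu$ is supported in a ball of radius $C\sqrt n$, this
region contributes at most $Ce^{-an}$ when $C'$ is large. Thus
$\KL p{p_0}\preceq e^{-2a\theta n}$. Lemma~\ref{lem:moments} bounds the other
term of \eqref{eq:deficit}, and the upper bound follows. \qed

\subsection{Stage 3: Extremal encoders and the threshold}
\label{app:lower}

\paragraph{Reduction to one dimension.}
It suffices to construct, for every large odd $n$, a law $\mu$ on $\R$ with
\begin{equation}
D(\mu-\gamma)\preceq e^{-an},\qquad \Istar-I(\mu)\succeq e^{-2a\theta n}.
\label{eq:goal}
\end{equation}
Indeed, the product $\tilde\mu$ of $\mu$ with $d-1$ standard Gaussians has the
same deficit. Integrating out $\xi_2,\dots,\xi_d$ in \eqref{eq:S} gives
\[
S(\tilde\mu)\le C\int_\R|\hat\mu(t)-e^{-t^2/2}|^2e^{-\beta t^2}
\big(1+\ln_+(1/|t|)\big)\,dt\preceq e^{-2an},
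\]
where the last step splits the integral at $|t|=e^{-2an}$ and uses
\eqref{eq:D}. A suitable odd $n=L/(2a)+\mathcal O(\ln L)$ then gives
$S(\tilde\mu)\le s$ and a deficit of at least $L^{-C}s^\theta$. We now take
$d=1$. At least one of the following three cases applies.

\paragraph{Case 1: $\theta=1/2$.}
Take $\mu=\mathcal N(0,1-e^{-an})$. Then $|\hat\mu(t)-e^{-t^2/2}|\le e^{-an}t^2$,
and the deficit is $-\frac12\ln(1-e^{-an}/(1+v))$. So \eqref{eq:goal} holds.

\paragraph{Case 2: $\theta=\alpha/a$.}
Here $\alpha\le a/2$, so $\tanh\alpha=\kappa$. By Lemma~\ref{lem:mehler}(a) we
can choose $\eta=n^{-C}$ with $\eta\|\psi_n\|_\infty\le1$. Put
\[
\mu(dx)=\big(1+\eta\,\psi_n(\sqrt\omega\,x)\big)\gamma(dx).
\]
Since $\psi_n$ is odd, $\mu$ is a probability measure with second moment one.
Lemma~\ref{lem:mehler}(b) gives $D(\mu-\gamma)\le Ce^{-an}$. Integrate the
generating function
$\sum_k\psi_k(y)t^k/\sqrt{k!}=\pi^{-1/4}e^{-y^2/2+\sqrt2\,ty-t^2/2}$ against
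$G_b$ and compare coefficients. The result is
\[
\int G_b\,\psi_n=\sqrt{\frac{2\pi\kappa}{1+\kappa}}\;E_\alpha(b)\,\psi_n(b\cosh\alpha).
\]
By \eqref{eq:ratio}, $p/p_0-1=c\,\eta E_\alpha(b)\psi_n(b\cosh\alpha)$.

We have $\psi_n(0)=0$ and $|\psi_n'(0)|=\sqrt{2n}\,|\psi_{n-1}(0)|\ge cn^{1/4}$.
On $[0,1]$ we also have $|\psi_n''(t)|=|(t^2-2n-1)\psi_n(t)|\preceq1$. Taylor's
theorem gives $\int_0^1|\psi_n|\succeq1$, and therefore
$\|p-p_0\|_1\succeq e^{-\alpha n}$. Pinsker's inequality and \eqref{eq:deficit}
show that the deficit is $\succeq e^{-2\alpha n}$, as required.

\paragraph{Case 3: $\theta=g_*/(2g(a))<1/2$.}
The minimiser $r$ of $g$ lies in $(0,a)$, so $\coth r-\kappa=r/\sinh^2r$. Since
$r>\tanh r$, this implies $\kappa<\tanh r$. Hence $\alpha<r$ and
$g(\alpha)>g_*$. Put
\[
y_0=\sqrt{2n}\cosh r,\quad x_0=\frac{y_0}{\sqrt\omega},\quad
\Phi_0=\tfrac12y_0^2\tanh r-nr,\quad
K(y)=e^{\Phi_0}\sum_{k\le n}\psi_k(y_0)\psi_k(y).
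\]
Lemma~\ref{lem:mehler}(a) gives
\begin{equation}
e^{\Phi_0}|\psi_k(y_0)|\le C(1+k)^{1/2}e^{r(k-n)},
\label{eq:atom}
\end{equation}
and so $\|K\|_\infty\preceq1$. Choose $\eta=n^{-C}$ with
$\eta\|K\|_\infty\le1$, and define
\[
\nu_0=\eta\Big((2\pi\omega)^{-1/2}e^{\Phi_0-x_0^2/2}\,\delta_{x_0}
-K(\sqrt\omega\,x)\,\gamma\Big).
\]
Then $\gamma+\nu_0\ge0$. The atom has mass at most one, since
$\Phi_0\le x_0^2/2$. By construction,
\begin{equation}
\nu_0[\varphi]=\eta\,(2\pi\omega)^{-1/2}e^{\Phi_0}
\Big(\varphi(y_0)-\sum_{k\le n}\Pi_k\varphi(y_0)\Big).
\label{eq:nu0}
\end{equation}
This vanishes on $V_n$. Lemma~\ref{lem:mehler}(b), \eqref{eq:atom} and $r<a$ give
\[
D(\nu_0)^2\le C\sum_{k>n}(1+k)e^{-2ak+2r(k-n)}\preceq e^{-2an}.
\]
By Lemma~\ref{lem:moments}, both $m:=\nu_0(\R)$ and $\int x^2d\nu_0$ are
$\preceq e^{-an}$ in absolute value. So $\mu=(\gamma+\nu_0)/(1+m)$ is a
probability measure with
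\[
D(\mu-\gamma)\preceq e^{-an},\qquad
\Big|\int x^2\,d(\mu-\gamma)\Big|\preceq e^{-an}.
\]

Let $b_0=(1-\kappa\tanh r)y_0$. The equation for $r$ gives $b_0^2=2ng_*$. By the
equality case of \eqref{eq:cs}, $e^{\Phi_0}G_{b_0}(y_0)=E_r(b_0)=1$. Now let
$b\in[b_0,b_0+1/n]$. Then $b<y_0$, so $e^{\Phi_0}G_b(y_0)\ge1$. The estimate
\eqref{eq:Q} does not depend on the parity of $n$, and it gives
\[
e^{\Phi_0}|Q_b(y_0)|\preceq E_\alpha(b)\le Ce^{-nA(\alpha)(g(\alpha)-g_*)}.
\]
Both this quantity and $m$ are exponentially small. Hence \eqref{eq:ratio} and
\eqref{eq:nu0} give $p/p_0-1\ge c\eta$ on an interval of length $c/n$. On that
interval $p_0\ge ce^{-nA(a)g_*}=ce^{-2a\theta n}$. Since $\ell\ge0$, and
$\ell(1+t)\ge c\min\{t,1\}^2$ for $t\ge0$, we get
$\KL p{p_0}\succeq e^{-2a\theta n}$. As $\theta<1/2$, the moment term in
\eqref{eq:deficit} is negligible. This proves \eqref{eq:goal}.

\paragraph{The threshold.}
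By strict convexity, $g_*=g(a)$ if and only if
$g'(a)=\omega/(1+v)-a/\sinh^2a\le0$. This is the condition $v\ge v_c$, so
$\theta<1/2$ for $v<v_c$. If $v\ge v_c$, then
\[
\kappa\ge\coth a-\frac a{\sinh^2a}>\coth a-\frac1{\sinh a}=\tanh\frac a2 .
\]
Thus $\alpha/a>1/2$ and $\theta=1/2$. By continuity, Case 3 applies just below
$v_c$. Case 2 applies for small $v$, since $\alpha\to0$ while $g_*\to1$. This
completes the proof of part (i). \qed

\subsection{All dimensions and noise levels}
\label{app:all}

In this subsection and the next, constants depend only on $\beta$. The
following inequality is known \citep{haussler,kolchinsky}. We include a proof
for general $\mu$.

\begin{lemma}[Pairwise bound]
\label{lem:pair}
$I(\mu)\ge-\int\ln\big(\int e^{-|x-x'|^2/(8v)}\mu(dx')\big)\,\mu(dx)$.
\end{lemma}

\begin{proof}
Let $\varphi_x(z)=\gamma_v(z-x)^{1/2}$ and $\bar\varphi=\int\varphi_x\,\mu(dx)$.
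Then
\[
I(\mu)=-\E\ln\frac{\bar\varphi(Z)}{\varphi_Y(Z)}
-\E\ln\frac{p_Z(Z)}{\bar\varphi(Z)\varphi_Y(Z)}.
\]
The second ratio has mean one. Given $Y=x$, the first has mean
$\int\varphi_x\bar\varphi=\int e^{-|x-x'|^2/(8v)}\mu(dx')\le1$. Both terms are
therefore well defined, and Jensen's inequality gives the claim.
\end{proof}

\paragraph{Lower bound in part (ii).}
There is a bounded function $m$ with
$e^{-t^2/8}\le\int_{-1}^1m(\xi)e^{i\xi t}d\xi$ for all real $t$. To obtain one,
convolve $e^{-t^2/8}$ with a large multiple of the Fej\'er kernel
$(1-\cos t)/t^2$, and use $e^{-(t-t')^2/8}\ge e^{-1/8}e^{-t^2/8}$ for
$|t'|\le1$ and $tt'\ge0$.

Assume $L>0$, as the bound is trivial otherwise, and let $S(\mu)\le s$. Put
$\rho=\min\{L/((1+\beta)d),\,1/v\}$ and $R=\sqrt{\rho d}$. Let $Y'$ be an
independent copy of $Y$. Applying the majorant to each coordinate of
$\sqrt\rho\,(Y-Y')$ gives
\[
\E\,e^{-|Y-Y'|^2/(8v)}\le C^d\rho^{-d/2}\int_{|\xi|\le R}|\hat\mu|^2
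\le C^d\rho^{-d/2}\Big(2\pi^{d/2}+\frac{|\Sph|R^{d-1}s}{w(R)}\Big).
\]
The second step uses $|\hat\mu|^2\le2\hat\gamma^2+2|\hat\nu|^2$ and
\eqref{eq:S}. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$|\Sph|R^{d-1}\le C^de^{\rho d}$. The last fraction is thus at most
$C^de^{(1+\beta)\rho d}s\le C^d$. Lemma~\ref{lem:pair} and Jensen's inequality
give $I(\mu)\ge\frac d2\ln\rho-Cd$. Together with $I(\mu)\ge0$, this proves the
lower bound.

\paragraph{Upper bound in part (ii).}
Since $\Psi\le\Istar$, it suffices to find $\mu$ with $S(\mu)\le s$ and
$I(\mu)\le\frac d2\ln(1+L/d)+Cd$. Let $k^2=C_1(L+d)$, with $C_1$ large. By the
Minkowski--Hlawka theorem \citep[Ch.~1]{conway}, $\R^d$ admits a lattice packing
of density at least $2^{-d}$. So there is a lattice $\Gamma$ with minimum
distance $k$ and covolume $\det\Gamma\le(2\pi ek^2/d)^{d/2}$.

Let $\Lambda=\{x:\langle x,\zeta\rangle\in2\pi\mathbb Z\text{ for all }
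\zeta\in\Gamma\}$, and let $\mu$ give each $x\in\Lambda$ the mass
$e^{-|x|^2/2}/\mathcal Z$. Poisson summation gives
\[
\hat\mu(\xi)=\frac{\sum_{\zeta\in\Gamma}e^{-|\xi-\zeta|^2/2}}
{\sum_{\zeta\in\Gamma}e^{-|\zeta|^2/2}},\qquad
\mathcal Z=\frac{\det\Gamma}{(2\pi)^{d/2}}\sum_{\zeta\in\Gamma}e^{-|\zeta|^2/2}.
\]
By comparing volumes, for $j\ge1$ at most $(2j+3)^d\le5^{jd}$ points of $\Gamma$
satisfy $jk\le|\zeta|<(j+1)k$. For large $C_1$ it follows that
\[
\sum_{\zeta\ne0}e^{-|\zeta|^2/8}\le\sum_{j\ge1}(5^de^{-k^2/8})^j\le\sqrt s/2 .
\]
If $|\xi|\le k/2$, then $|\xi-\zeta|\ge|\zeta|/2$ for $\zeta\ne0$, so
$|\hat\mu(\xi)-\hat\gamma(\xi)|\le\sqrt s/2$. Hence
$S(\mu)\le s/4+8e^{-\beta k^2/4}\le s$.

The formula for $\hat\mu$ also gives $\E|Y|^2=-\Delta\hat\mu(0)\le d$. Bounding
the information by the Shannon entropy of $Y$, we obtain
\[
I(\mu)\le\ln\mathcal Z+\tfrac12\E|Y|^2\le\tfrac d2\ln(e^2k^2/d)+\ln2 .
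\]
This proves part (ii). \qed

\subsection{The contrastive regime}
\label{app:wide}

\paragraph{Upper bound in part (iii).}
The empirical law of $N$ independent standard Gaussian vectors has expected
loss $N^{-1}\int(1-e^{-t^2})w(t)\,dt<1/N$. So some codebook of $N$ equally
likely points has $S\le1/N$, and its information is at most $\ln N$. Take
$N=\lceil1/s\rceil$.

\paragraph{Lower bound in part (iii).}
Let $S(\mu)\le s$. We take $c_\beta$ small, so that $d$ and $d/L$ are large.
Divide all embeddings by $\sqrt d$, keeping the names $\mu$, $\gamma$ and $\nu$
for the rescaled measures. Put $T=du_1^2$ and $\tau=T/(4\beta)$. The density of
$T$ satisfies
\begin{equation}
\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\,t^{-1/2}(1-t/d)^{(d-3)/2}
\ge c\,t^{-1/2}e^{-t}\qquad(0<t\le d/2).
\label{eq:Tdensity}
\end{equation}
The kernel in \eqref{eq:S} becomes
\[
\E\,e^{-\tau|x-x'|^2}=\sum_{n\ge0}k_n(x,x'),\qquad
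k_n(x,x')=\E\Big[\frac{(2\tau\langle x,x'\rangle)^n}{n!}\,
e^{-\tau(|x|^2+|x'|^2)}\Big].
\]
Each $k_n$ is positive semidefinite, and $\sum_n|k_n|\le1$. Therefore
\begin{equation}
\iint k_n\,d\nu\,d\nu\le s\qquad\text{for every }n.
\label{eq:kn}
\end{equation}

\emph{Most of the mass lies in a shell.} Let $\Omega=\{1/2\le|x|\le2\}$ and
$m(t)=\int e^{-t|x|^2/(4\beta)}d\nu$. By \eqref{eq:Tdensity}, and
\eqref{eq:kn} with $n=0$, we have $\int_1^4m^2\le Cs$. The nonnegative function
\[
\chi(x)=\int_1^2\big(e^{-t|x|^2/(4\beta)}-e^{-t/(4\beta)}\big)^2dt
\]
is at least $c$ outside $\Omega$, and at most $C(|x|^2-1)^2$ everywhere. So
$\int\chi\,d\gamma\le C/d$. Expanding the square and using $\nu(\R^d)=0$ gives
$|\int\chi\,d\nu|\le C\sqrt s$. Hence $\mu(\Omega^c)\le C(\sqrt s+1/d)$, and in
particular $L\,\mu(\Omega^c)\le C$.

\emph{Close pairs are rare.} Let $n$ be the least even integer with
$n\ge4L/\ln(d/L)$. For small $c_\beta$ we have $2\le n\le3L\le d/4$ and
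$n/d\le\sqrt{L/d}$, so $(n/d)^{n/2}\le s$. Since
$(2\tau|x||x'|)^ne^{-\tau(|x|^2+|x'|^2)}\le n!$, rotation invariance gives
\[
\iint k_n\,d\gamma\,d\gamma\le\E\,u_1^n
=\frac{(n-1)!!}{d(d+2)\cdots(d+n-2)}\le s .
\]
With \eqref{eq:kn} and the triangle inequality for the kernel seminorm, this
gives $\iint k_n\,d\mu\,d\mu\le4s$.

If $x\in\Omega$ and $|x-x'|\le1/4$, then $\langle x,x'\rangle\ge1/8$ and
$|x|^2+|x'|^2\le10$. By \eqref{eq:Tdensity},
\[
k_n(x,x')\ge\Pr(n\le T\le2n)\,\frac{(n/(16\beta))^n}{n!}\,e^{-5n/\beta}\ge c^n .
\]
As $n$ is even, $k_n\ge0$ everywhere. Such pairs therefore have
$\mu\otimes\mu$-measure at most $C^ns$.

\emph{Conclusion.} In the rescaled variables, the inner integral in
Lemma~\ref{lem:pair} is $H(x)=\int e^{-d|x-x'|^2/(8v)}\mu(dx')\le1$. The
assumption on $L$ gives $e^{-d/(128v)}\le s$, so $\int_\Omega H\,d\mu\le C^ns$.
Discard $\Omega^c$ and apply Jensen's inequality on $\Omega$:
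\[
I(\mu)\ge\mu(\Omega)\big(L-Cn+\ln\mu(\Omega)\big)\ge L-Cn-C .
\]
Since $n\le2+4L/\ln(d/L)$, this proves part (iii). \qed

\subsection{Proofs of the corollaries}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $t=\ln(2/\delta)$, and let $S_M$ be $\hat S$ with $\mu$ in place of $\mu_N$.
It is an average of $M$ independent variables in $[0,4]$ with mean $S=S(\mu)$.
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E\,e^{-MS_M/4}\le e^{-MS/8}$. By
Markov's inequality, $S\le2S_M+8t/M$ with probability at least $1-\delta/2$.

Now fix the directions and argue as in \citet{gretton}. In the $L^2$ space that
defines $\hat S$, the function $\hat\mu_N$ is an average of $N$ independent unit
vectors with mean $\hat\mu$. So $\|\hat\mu_N-\hat\mu\|$ has expectation at most
$N^{-1/2}$, and it changes by at most $2/N$ when one sample changes. By
McDiarmid's inequality it is at most $(1+\sqrt{2t})/\sqrt N$ with probability at
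least $1-\delta/2$. On that event $S_M\le2\hat S+(4+8t)/N$. The two events
together give $S\le\bar s$, and hence $I(\mu)\ge\Psi(\bar s)$.

For the converse, note that $\E\hat S\le S+1/N$. Apply the constructions of
\S\ref{app:wide} and \S\ref{app:lower} with $s=1/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By definition, $B(\lambda)=\sup_{s\ge0}\{\Istar-\Psi(s)-\lambda s\}$. Let
$0<\theta'<\theta<\theta''<1$. Theorem~\ref{thm:main}(i) and $\Psi\ge0$ give
$\Istar-\Psi(s)\le C_{\theta'}s^{\theta'}$ for all $s$, and
$\Istar-\Psi(s)\ge s^{\theta''}$ for small $s$. The second bound gives
$B(\lambda)>0$. Optimising both over $s$ shows that, for large $\lambda$,
$B(\lambda)$ lies between constant multiples of
$\lambda^{-\theta''/(1-\theta'')}$ and $\lambda^{-\theta'/(1-\theta')}$. Let
$\theta'$ and $\theta''$ tend to $\theta$.
\end{proof}

\end{document}
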